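# THE COST OF A FIXED SPARSITY PATTERN IN THE OPTIMAL CONTROL OF SEMILINEAR PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three sparsity terms for the control of a semilinear heat equation are compared: the norms of $L^1(\Omega_T)$ and $L^2(0,T;L^1(\Omega))$, which let the support of the control move, and the norm of $L^1(\Omega;L^2(0,T))$, which keeps it fixed. The desired state is the characteristic function of a smoothly moving smooth set. The weight $\mu$ of the sparsity term tends to zero, while the Tikhonov term and the control bounds become negligible. The optimal value is of order $\mu^{1/2}$ in the first two cases and $\mu^{2/5}$ in the third. The exact constants and the limit distributions of the optimal controls are determined. For observation at the final time, under a growth condition on the nonlinearity, the last two norms give the orders $\mu|\log\mu|^{1/2}$ and $\mu|\log\mu|$, again with exact constants and patterns. For monotone nonlinearities and arbitrary desired states, bounds of optimal order are proved for the loss caused by the fixed pattern.

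## 1. Introduction

We study the control problems

$$(\mathrm P^i)\ \begin{cases}\text{Minimize}\quad \dfrac12\|y_u-y_d\|_{L^2(\Omega_T)}^2+\dfrac\nu2\|u\|^2_{L^2(\Omega_T)}+\mu\,j_i(u)\\[1mm] \alpha\le u\le\beta\quad\text{a.e. in }\Omega_T=\Omega\times(0,T)\end{cases}$$

with $\nu\ge0$, $\mu>0$ and $-\infty<\alpha<0<\beta<\infty$. The state $y_u$ solves

$$\partial_ty-\Delta y+a(x,t,y)=u\ \text{ in }\Omega_T,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0,\tag{1.1}$$

and the sparsity term is one of

$$j_1(u)=\|u\|_{L^1(\Omega_T)},\qquad j_2(u)=\Big[\int_0^T\|u(t)\|_{L^1(\Omega)}^2\,\mathrm dt\Big]^{1/2},\qquad j_3(u)=\int_\Omega\|u(x)\|_{L^2(0,T)}\,\mathrm dx .$$

Casas, Herzog and Wachsmuth [6] treated these functionals side by side. Their optimality conditions show that the spatial sparsity pattern may vary in time for $j_1$ and $j_2$, whereas it is fixed for $j_3$. Since $j_2\le j_3$, the optimal values $V_i$ of $(\mathrm P^i)$ satisfy $V_2\le V_3$. We ask how much is lost by fixing the pattern, and where the actuators are placed when the target moves.

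The functional $j_1$ was proposed for the placement of control devices in [18]. Computations in which it is used to track steep fronts can be found in [8, 13]. The functional $j_2$ was studied for measures in [5], and $j_3$ was introduced in [11] and extended to measures in [12]. Later work on these functionals concerns discretization [7] and second-order conditions [2]. To our knowledge, neither the optimal values nor the shapes of the three patterns have been compared quantitatively.

For quadratic control costs, a vanishing weight is a classical singular perturbation [15], and convergence rates for rough targets are known [16]. In [3, 4], the control of a bistable equation is related to the control of a moving set. There the interface is produced by the reaction term. Here it is imposed by the target, and the nonlinearity disappears from the limit.

Our first results concern $y_d(t)=\chi_{E(t)}$, where $E(t)\Subset\Omega$ is a smooth set that moves smoothly and is not at rest. Let $A(t)$ be the area of $\partial E(t)$. Let $\tau(x)$ be the sum of the reciprocal normal speeds over all passages of $\partial E(t)$ through $x$. If $\mu\to0$, $\nu/\mu^2\to0$ and $\mu\min\{-\alpha,\beta\}\to\infty$, then

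$$V_1\sim\frac{\mu^{1/2}}{\sqrt3}\|A\|_{L^1(0,T)},\qquad V_2\sim\frac{\mu^{1/2}}{\sqrt3}\|A\|_{L^{4/3}(0,T)},\qquad V_3\sim\frac{5\,\mu^{2/5}}{2^{19/5}}\int_\Omega\tau^{4/5}\,\mathrm dx .$$

The nonlinearity has to satisfy a sign condition, but it may grow arbitrarily fast. For $j_1$ and $j_2$, the optimal controls concentrate on two sheets of opposite sign that accompany the front at an explicit distance. For $j_3$, the effort spreads over the whole swept region with a density proportional to $\tau^{4/5}$.

Next we observe only $y_u(T)$, with a smooth target set of perimeter $A$. Assume in addition that $\mu^2\min\{-\alpha,\beta\}\to\infty$ and that $a$ grows at most like $|y|^p$ with $(n-1)p<n+1$. Then the optimal values $W_i$ satisfy

$$W_1=O(\mu),\qquad W_2\sim\frac{\xi_*A}{\sqrt2}\,\mu\,|\log\mu|^{1/2},\qquad W_3\sim\frac{A}{\sqrt G}\,\mu\,|\log\mu| .$$

Here $\xi_*\approx1.848$ is twice the maximum point of Dawson's integral, and $G$ is Catalan's constant. The moving actuators approach the boundary of the set from both sides, at the distance $\xi_*\sqrt{T-t}$. The fixed ones are equidistributed in the logarithm of the distance.

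Finally, for nondecreasing $a$ we treat arbitrary targets. If $\varrho=\nu+\mu/\max\{-\alpha,\beta\}\le1$, then $V_3\le C\varrho^{-1/9}V_2$ for $n=1$ and $V_3\le C\varrho^{-1/5}V_2$ for $n\ge2$. Both exponents are sharp. For final states, the square root of a logarithm is the largest possible loss, provided that the supremum norm of the control may be doubled.

Several ingredients are borrowed. The one-dimensional problems of Lemma 3.3 are forms of the Kolmogorov-type inequalities of Arestov [1] and Taikov [19], and the ramp profile is familiar from second-order total variation denoising [17]. We bound $j_3$ from above by the usual reweighted quadratic norm; see, e.g., [14]. The fractional power of $\tau$ has an analogue in Zador's quantization theorem [10], and a perimeter times a logarithm appears for mollified characteristic functions in [9]. The feedback used in Section 5 is a Yosida approximation.

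Section 2 contains the assumptions and a lemma on thin layers. Moving sets are tracked in Section 3, final observation is the subject of Section 4, and arbitrary targets are considered in Section 5.

## 2. Assumptions and preliminary results

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded Lipschitz domain. We write $\mathcal L=\partial_t-\Delta$ and $\mathcal L^*=-\partial_t-\Delta$, and $k_t$ is the heat kernel of $\mathbb R^n$. The symbol $\|\cdot\|$ denotes the $L^2$ norm over the domain of its argument, and $\iint$ is the integral over $\Omega_T$. The inequalities of Hölder and Minkowski give

$$T^{-1/2}j_1(u)\le j_2(u)\le j_3(u)\le|\Omega|^{1/2}\|u\|.\tag{2.1}$$

**Assumption 1.** We have $y_0\in L^\infty(\Omega)$, and $a$ is a Carathéodory function. On every set $\Omega_T\times[-M,M]$ it is bounded and uniformly Lipschitz in $y$. Moreover,

$$a(x,t,y)\operatorname{sign}y\ge-C_a(1+|y|).\tag{2.2}$$

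This covers the cubic nonlinearities of [8, 13]. By truncation and comparison, (1.1) has a unique bounded weak solution for every $u\in L^\infty(\Omega_T)$. With $u$ extended by zero, it satisfies

$$|y_u(t)|\le C\Big(1+\int_0^tk_{t-t'}*|u(t')|\,\mathrm dt'\Big).\tag{2.3}$$

All our control problems have solutions by the direct method, as in ([6], Thm. 2.4). By a solution we always mean a global one.

Assumption 1 is in force throughout. The next two assumptions are made in Sections 3 and 4.

**Assumption 2.** There is $d\in C^\infty(\mathbb R^{n+1})$ with $d<0$ on $\partial\Omega\times[0,T]$ such that, for all $t\in[0,T]$, the set $E(t)=\{x\in\Omega:d(x,t)>0\}$ is nonempty and $|\nabla d|=1$ on $\Gamma_t=\{x\in\Omega:d(x,t)=0\}$. The desired state is $y_d(t)=\chi_{E(t)}$.

**Assumption 3.** The parameters $\nu,\alpha,\beta$ depend on $\mu$, and $\nu/\mu^2\to0$ and $\mu\min\{-\alpha,\beta\}\to\infty$ as $\mu\to0$.

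One may think of $d$ as the signed distance near $\Gamma_t$. The normal speed of the front is $|\partial_td|$, and its area $A(t)=\mathcal H^{n-1}(\Gamma_t)$ is smooth and positive. We define the measure $\sigma$ by $\int g\,\mathrm d\sigma=\int_0^T\int_{\Gamma_t}g\,\mathrm d\mathcal H^{n-1}\mathrm dt$. With $\mathcal O=\{(x,t)\in\Omega_T:\partial_td\ne0\}$ and $\eta\in C_c^\infty(\mathcal O)$, we set

$$\tau(x)=\sum_t\frac1{|\partial_td(x,t)|},\qquad\tau_\eta(x)=\sum_t\frac{\eta(x,t)^2}{|\partial_td(x,t)|},$$

where the sums run over all $t$ with $(x,t)\in\mathcal O$ and $d(x,t)=0$. A *width* is a smooth positive function $\lambda$ on $\overline{\Omega}_T$.

**Lemma 2.1.** *Let $\lambda$ be a width and let $f:\mathbb R\to\mathbb R$ be a bounded Borel function with compact support. Put $\xi=d/(\ell\lambda)$ and let $\ell\searrow0$.*

(1) *For $g\in C(\overline\Omega_T)$, we have $\ell^{-1}\int_\Omega g\,f(\xi)\,\mathrm dx\to\int_{\mathbb R}f\cdot\int_{\Gamma_t}g\lambda\,\mathrm d\mathcal H^{n-1}$ uniformly in $t$.*

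(2) *The function $\tau_\eta$ is smooth. If $\lambda$ does not depend on $t$, then $\ell^{-1}\int_0^T\eta^2f(\xi)\,\mathrm dt\to\lambda\tau_\eta\int_{\mathbb R}f$ uniformly in $x$.*

(3) *The projection $(x,t)\mapsto x$ maps $\eta^2\sigma$ to $\tau_\eta\,\mathrm dx$. It maps $\sigma$ to $\tau\,\mathrm dx+\sigma_s$, where $\sigma_s\ge 0$ is concentrated on a compact Lebesgue null set $N$. In particular, $\tau\in L^1(\Omega)$.*

*Proof.* Statement (1) follows from the coarea formula for $d/\lambda$, whose gradient has length $1/\lambda$ on $\Gamma_t$.

The map $(x,t)\mapsto(x,d(x,t))$ is a local diffeomorphism on $\mathcal O$. By a partition of unity, $q(x,z)=\sum_{t:\,d(x,t)=z}\eta^2/|\partial_td|$ belongs to $C_c^\infty(\Omega\times\mathbb R)$, and

$$\int_0^T\eta^2f(\xi)\,\mathrm dt=\int_{\mathbb R}f\Big(\frac z{\ell\lambda}\Big)q(x,z)\,\mathrm dz .$$

Since $q(\cdot,0)=\tau_\eta$, we get (2).

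Integrating (2) against a continuous function of $x$ and comparing with (1) yields the first part of (3). Letting $\eta$ increase to $\chi_{\mathcal O}$, we see that $\chi_{\mathcal O}\sigma$ is mapped to $\tau\,\mathrm dx$. The points with $d=\partial_td=0$ are critical points of the projection restricted to the hypersurface $\{d=0\}$. Their image $N$ is a null set by Sard's theorem. $\square$

## 3. Tracking a moving set

Let $H$ be the Heaviside function, and let $\mathcal Y$ be the set of smooth functions on $\mathbb R$ that agree with $H$ outside a compact set. For $\Phi$ with $\Phi''\in L^2(\mathbb R)$ we put

$$\mathcal D(\Phi)=\Phi'(0)-\tfrac12\|\Phi''\|^2 .$$

As before, $\xi=d/(\ell\lambda)$, so that $y_d=H(\xi)$. We begin with an upper and a lower estimate that serve all three problems.

**Proposition 3.1.** *Let $Y\in\mathcal Y$, let $\lambda$ be a width, and set $v_\ell=-(\ell\lambda)^{-2}Y''(\xi)$. If $\ell\to0$ and $\mu\le\ell^2$, then*

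$$V_i\le\frac\ell2\|Y-H\|^2\int\lambda\,\mathrm d\sigma+\mu\,j_i(v_\ell)+o(\ell),\qquad i=1,2,3.$$

*Proof.* Let $y^0$ solve the homogeneous heat equation with the initial and boundary data of (1.1). With $\theta(t)=\min\{1,t\ell^{-3/2}\}$, define

$$y=(1-\theta)y^0+\theta\,Y(\xi),\qquad u=\mathcal Ly+a(x,t,y).$$

For small $\ell$, the function $Y(\xi)$ vanishes near $\partial\Omega$, and therefore $y=y_u$. Moreover, $y$ is bounded independently of $\ell$.

The derivatives of $Y(\xi)$ are supported in a layer $\{|d|\le R\ell\}$. There $|\nabla(d/\lambda)|^2=\lambda^{-2}+O(\ell)$, so that $\mathcal L[Y(\xi)]=v_\ell+O(\ell^{-1})$. We have

$$u-v_\ell=\theta'\,(Y(\xi)-y^0)+\theta\,(\mathcal L[Y(\xi)]-v_\ell)-(1-\theta)v_\ell+a(x,t,y).$$

The squared $L^2$ norms of the four terms are $O(\ell^{-3/2})$, $O(\ell^{-1})$, $O(\ell^{-3/2})$ and $O(1)$. By (2.1), $\mu j_i(u-v_\ell)=O(\ell^{5/4})$.

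Furthermore, $\|u\|_{L^\infty}\le C\ell^{-2}\le C/\mu$ and $\|u\|^2\le C\ell^{-3}$. By Assumption 3, $u$ is eventually feasible and $\nu\|u\|^2=o(\ell)$. Finally, $\|y-y_d\|^2=\|(Y-H)(\xi)\|^2+O(\ell^{3/2})$, and Lemma 2.1(1) concludes the proof. $\square$

For the lower estimate we test the equation with a function supported in the layer. Since $a$ may grow arbitrarily fast, the test function is modified where the state is large, in the manner of Kato's inequality.

**Proposition 3.2.** *Let $\Phi\in C_c^\infty(\mathbb R)$ with $\Phi'(0)\ge0$, let $\eta\in C_c^\infty(\Omega_T)$ with $0\le\eta\le1$, and let $\lambda$ be a width. Set $\varphi_\ell=\ell^2\lambda^2\eta\,\Phi(\xi)$. Suppose that $u_\ell\in L^\infty(\Omega_T)$ and $e_\ell=y_{u_\ell}-y_d$ satisfy*

$$\|e_\ell\|^2=O(\ell),\qquad\iint\chi_{\{|d|\le R\ell\}}\,\eta\,|u_\ell|=O(\ell^{-1})\quad\text{for every }R>0.\tag{3.1}$$

*Then*

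$$\liminf_{\ell\to0}\frac1\ell\Big[\frac12\|e_\ell\|^2+\iint(\varphi_\ell u_\ell)^+\Big]\ge\mathcal D(\Phi)\int\lambda\eta^2\,\mathrm d\sigma .$$

*Proof.* We drop the index $\ell$ and write $y=y_u$. Fix a bounded open interval $I\supset\operatorname{supp}\Phi$. Given $\kappa>0$, choose $\Phi_1\in C_c^\infty(I)$ with $\Phi^+\le\Phi_1\le\Phi^++\kappa$. Then $\Phi_2=\Phi_1-\Phi$ satisfies $\Phi^-\le\Phi_2\le\Phi^-+\kappa$. The functions $\varphi_k=\ell^2\lambda^2\eta\,\Phi_k(\xi)$ are nonnegative, and $\varphi=\varphi_1-\varphi_2$. They are supported in a layer $\{|d|\le R\ell\}$ with $R$ independent of $\kappa$, and there

$$\mathcal L^*\varphi_k=-\eta\,\Phi_k''(\xi)+O(\ell).\tag{3.2}$$

In particular, $|\mathcal L^*\varphi_k|\le M_\kappa$.

For $K>1$ let $h(z)=\min\{1,(z-K)^+\}$, and let $\hat h$ be its primitive with $\hat h(0)=0$. We test (1.1) with

$$\phi=\varphi+\varphi_2\,h(y)-\varphi_1\,h(-y).$$

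Using the chain rule and discarding the nonnegative terms containing $h'|\nabla y|^2$, we get

$$\iint\phi\,u\ge\iint y\,\mathcal L^*\varphi+\iint\big[\hat h(y)\mathcal L^*\varphi_2+\hat h(-y)\mathcal L^*\varphi_1\big]+\iint a(x,t,y)\,\phi .\tag{3.3}$$

Since $-\varphi_2\le\phi\le\varphi_1$, we have $\phi u\le\varphi_1u^++\varphi_2u^-$. By (3.1), the left-hand side of (3.3) is thus at most $\iint(\varphi u)^++C\kappa\ell$.

From $|y_d|\le1$ we obtain $0\le\hat h(\pm y)\le(|y|-K)^+\le e^2/(K-1)$. Hence the second term on the right is at least $-CM_\kappa\ell/(K-1)$.

Where $|y|\ge K+1$, we have $\phi y\ge0$. Assumption 1 therefore gives $a\phi\ge-C_K(1+|y|)(\varphi_1+\varphi_2)$ everywhere, and the last term is bounded below by $-O(\ell^2)$.

Letting $\ell\to0$, then $K\to\infty$, and then $\kappa\to0$, we deduce

$$\iint(\varphi u)^+\ge\iint y\,\mathcal L^*\varphi-o(\ell).$$

Finally, Young's inequality, (3.2) and Lemma 2.1(1) yield

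$$\frac12\|e\|^2+\iint y\,\mathcal L^*\varphi\ge\iint y_d\,\mathcal L^*\varphi-\frac12\|\mathcal L^*\varphi\|^2=\ell\int\lambda\Big(\eta\,\Phi'(0)-\frac{\eta^2}2\|\Phi''\|^2\Big)\mathrm d\sigma+o(\ell).$$

The assertion follows from $\eta\ge\eta^2$. $\square$

The next lemma provides profiles for which the two estimates match. We set $\xi_0=2\sqrt3$ and $b=2^{-7/2}$.

**Lemma 3.3.** *The following statements hold.*

(1) $\inf_{Y\in\mathcal Y}\big[\frac12\|Y-H\|^2+\|Y''\|_{L^1}\big]\le1/\sqrt3$.

(2) *Let $0<\kappa<1$. For all small $\varepsilon>0$ there is an odd $\Phi\in C_c^\infty(\mathbb R)$ with $|\Phi|\le1$, with $\Phi\le1-\varepsilon$ outside $[\xi_0-\kappa,\xi_0+\kappa]$, and with $\mathcal D(\Phi)\ge1/\sqrt3-C_\kappa\varepsilon^2$.*

(3) $\inf_{Y\in\mathcal Y}\big[\|Y-H\|^2+\|Y''\|^2\big]\le4b$. *Moreover, there is a sequence $\Phi_k\in C_c^\infty(\mathbb R)$ with $\|\Phi_k\|^2\to b$ and $\mathcal D(\Phi_k)\to5b/2$.*

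*Proof.* For (1), mollify the ramp that rises linearly from $0$ at $-\xi_0$ to $1$ at $\xi_0$. The values tend to $\xi_0/12+1/\xi_0=1/\sqrt3$.

For (2), take a smooth nondecreasing $\zeta$ with $\zeta=0$ on $[0,\xi_0]$ and $\zeta=1$ on $[\xi_0+\kappa/2,\infty)$. Consider the odd function given for $z\ge0$ by

$$1-\big[(1-z/\xi_0)^+\big]^3-\varepsilon\zeta(z).$$

If $\varepsilon\le(\kappa/2\xi_0)^3$, it satisfies the pointwise requirements with $\kappa/2$ in place of $\kappa$. Its value of $\mathcal D$ is

$$\frac3{\xi_0}-\frac{12}{\xi_0^3}-\varepsilon^2\|\zeta''\|^2=\frac1{\sqrt3}-\varepsilon^2\|\zeta''\|^2 .$$

A slowly varying even cutoff and an even mollification change this value arbitrarily little.

For (3), let $\Phi_*(z)=\frac12e^{-|z|/\sqrt2}\sin(z/\sqrt2)$. It belongs to $H^2(\mathbb R)$, and $\Phi_*''(z)=-\frac12\operatorname{sign}(z)\,e^{-|z|/\sqrt2}\cos(z/\sqrt2)$. Hence

$$\|\Phi_*\|^2=b,\qquad\|\Phi_*''\|^2=3b,\qquad\Phi_*'(0)=4b .$$

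The function $Y_*=H+\Phi_*''$ is of class $C^1$ and satisfies $Y_*''=-\Phi_*$. It remains to approximate $\Phi_*$ and $Y_*$ with an error that is small in $H^2(\mathbb R)$. $\square$

### 3.1. Problems $(\mathrm P^1)$ and $(\mathrm P^2)$

We introduce the widths

$$\lambda_1=1,\qquad\lambda_2(t)=\big(A(t)/\|A\|_{L^{4/3}(0,T)}\big)^{1/3},$$

and we put $A_i=\int\lambda_i\,\mathrm d\sigma$. Then $A_1=\|A\|_{L^1(0,T)}$ and $A_2=\|A\|_{L^{4/3}(0,T)}$.

**Theorem 3.4.** *Let Assumptions 1–3 hold, let $i\in\{1,2\}$, and let $\bar u_\mu$ be any solution of $(\mathrm P^i)$. As $\mu\to0$,*

$$\mu^{-1/2}V_i\to\frac{A_i}{\sqrt3},\tag{3.4}$$

$$\mu^{1/2}\iint f\,|\bar u_\mu|\to\frac1{2\sqrt3}\int\frac f{\lambda_i}\,\mathrm d\sigma\qquad\forall f\in C(\overline\Omega_T).\tag{3.5}$$

*Moreover, $\bar u_\mu^\pm$ concentrates on the sheet $\{d=\pm2\sqrt{3\mu}\,\lambda_i\}$. That is, with $\xi=d/(\sqrt\mu\,\lambda_i)$ and any $\kappa\in(0,1)$,*

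$$\mu^{1/2}\iint w_\mu\to0,\qquad w_\mu=\bar u_\mu^+\chi_{\{|\xi-\xi_0|>\kappa\}}+\bar u_\mu^-\chi_{\{|\xi+\xi_0|>\kappa\}}.\tag{3.6}$$

*Proof.* Let $\ell=\sqrt\mu$ and $e=y_{\bar u_\mu}-y_d$.

*Step I. Upper bound.* We use Proposition 3.1 with $\lambda=\lambda_i$. By Lemma 2.1(1), $\ell\|v_\ell(t)\|_{L^1(\Omega)}\to\|Y''\|_{L^1}A(t)/\lambda_i(t)$ uniformly. Since $A/\lambda_2=A_2\lambda_2^2$ and $\|\lambda_2^2\|_{L^2(0,T)}=1$, we get $\ell j_i(v_\ell)\to\|Y''\|_{L^1}A_i$ in both cases. Lemma 3.3(1) gives $\limsup V_i/\ell\le A_i/\sqrt3$. In particular, $\bar u_\mu$ satisfies (3.1).

*Step II. Lower bound.* Let $\lambda$ be any width and take $\Phi$ from Lemma 3.3(2). Then $(\varphi_\ell\bar u_\mu)^+\le\mu\lambda^2|\bar u_\mu|$. We apply Proposition 3.2 and let $\eta\nearrow1$ and $\varepsilon\to0$. This gives

$$\liminf\frac1\ell\Big[\frac12\|e\|^2+\mu\iint\lambda^2|\bar u_\mu|\Big]\ge\frac1{\sqrt3}\int\lambda\,\mathrm d\sigma.\tag{3.7}$$

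On the other hand, $\iint\lambda_i^2|u|\le j_i(u)$, and so

$$\frac12\|e\|^2+\mu\iint\lambda_i^2|\bar u_\mu|\le V_i.\tag{3.8}$$

The choice $\lambda=\lambda_i$ proves (3.4).

*Step III. The pattern.* For smooth $f$ and small $\varepsilon>0$, take $\lambda=(\lambda_i^2+\varepsilon f)^{1/2}$ in (3.7). Together with (3.8) and (3.4), this yields

$$\liminf\ \ell\iint f|\bar u_\mu|\ge\frac1{\sqrt3}\int\frac{(\lambda_i^2+\varepsilon f)^{1/2}-\lambda_i}\varepsilon\,\mathrm d\sigma .$$

Letting $\varepsilon\to0$ and replacing $f$ by $-f$, we obtain (3.5) for smooth $f$. The general case follows by density.

With $\lambda=\lambda_i$ and $\Phi$ from Lemma 3.3(2), we even have $(\varphi_\ell\bar u_\mu)^+\le\mu\lambda_i^2(|\bar u_\mu|-\varepsilon w_\mu)$. Hence Proposition 3.2, (3.8) and (3.4) imply

$$\varepsilon\limsup\ \ell\iint\lambda_i^2w_\mu\le C_\kappa A_i\,\varepsilon^2 .$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives (3.6). $\square$

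### 3.2. Problem $(\mathrm P^3)$

Now the width depends on $x$ instead of $t$, and all passages of the front through a point share it.

**Theorem 3.5.** *Let Assumptions 1–3 hold and let $\bar u_\mu$ be any solution of $(\mathrm P^3)$. As $\mu\to0$,*

$$\mu^{-2/5}V_3\to\frac52\int_\Omega(b\tau)^{4/5}\,\mathrm dx,\tag{3.9}$$

$$\mu^{3/5}\int_\Omega f(x)\,\|\bar u_\mu(x)\|_{L^2(0,T)}\,\mathrm dx\to\int_\Omega f\,(b\tau)^{4/5}\,\mathrm dx\qquad\forall f\in C(\overline\Omega).\tag{3.10}$$

*Proof.* Let $\ell=\mu^{2/5}$ and $e=y_{\bar u_\mu}-y_d$.

*Step I. Upper bound.* Let $\lambda=\lambda(x)$ be a width. Since $\mu^2=\ell^5$, Young's inequality gives

$$\mu\|v_\ell(x)\|_{L^2(0,T)}\le\frac12\int_0^TY''(\xi)^2\,\mathrm dt+\frac{\ell}{2\lambda(x)^4}.$$

From Proposition 3.1 and Lemmas 2.1 and 3.3(3) we infer

$$\limsup\frac{V_3}\ell\le\int_\Omega\Big(2b\tau\lambda+\frac1{2\lambda^4}\Big)\mathrm dx+2b\int_N\lambda\,\mathrm d\sigma_s.\tag{3.11}$$

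A Borel function with values in $[1/k,k]$ is a limit, almost everywhere with respect to $\mathrm dx+\sigma_s$, of smooth functions with the same bounds. Hence (3.11) holds for such functions as well. Take $\lambda=1/k$ on $N$. Off $N$, take the projection of $(b\tau)^{-1/5}\in[0,\infty]$ onto $[1/k,k]$. Then, almost everywhere,

$$b\tau\lambda\le(b\tau)^{4/5}+b\tau/k,\qquad\lambda^{-4}\le(b\tau)^{4/5}+k^{-4}.$$

Letting $k\to\infty$ gives the upper bound in (3.9). In particular, $\|e\|^2=O(\ell)$ and $j_3(\bar u_\mu)=O(\ell^{-3/2})$.

*Step II. Lower bound.* Let $\eta\in C_c^\infty(\mathcal O)$ with $0\le\eta\le1$. By Lemma 2.1(2), the $L^2(0,T)$ norm of $\eta\chi_{\{|d|\le R\ell\}}$ is $O(\ell^{1/2})$ uniformly in $x$. Thus (3.1) holds.

Let $g$ be smooth and positive on $\overline\Omega$, let $\kappa>0$, and let $\Phi=\Phi_k$ be as in Lemma 3.3(3) with $k$ large. We choose the width

$$\lambda=g^{2/5}\big[\|\Phi\|^2(\tau_\eta+\kappa)\big]^{-1/5}.$$

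By Lemma 2.1(2), we have for small $\mu$ and all $x$

$$\|\varphi_\ell(x)\|_{L^2(0,T)}^2=\mu^2\Big(\frac{g^2\tau_\eta}{\tau_\eta+\kappa}+o(1)\Big)\le\mu^2g(x)^2 .$$

Hence Proposition 3.2 and Lemma 2.1(3) give

$$\liminf\frac1\ell\Big[\frac12\|e\|^2+\mu\int_\Omega g\,\|\bar u_\mu(x)\|_{L^2(0,T)}\,\mathrm dx\Big]\ge\frac{\mathcal D(\Phi)}{\|\Phi\|^{2/5}}\int_\Omega\frac{g^{2/5}\,\tau_\eta}{(\tau_\eta+\kappa)^{1/5}}\,\mathrm dx .$$

As $\kappa\to0$, $\eta\nearrow\chi_{\mathcal O}$ and $k\to\infty$, the right-hand side tends to $\frac52\int_\Omega g^{2/5}(b\tau)^{4/5}\mathrm dx$. The choice $g=1$ completes the proof of (3.9).

*Step III. The pattern.* For smooth $f$ we take $g=1+\varepsilon f$ and subtract (3.9). This yields

$$\liminf\ \mu^{3/5}\int_\Omega f\,\|\bar u_\mu(x)\|_{L^2(0,T)}\,\mathrm dx\ge\frac52\int_\Omega\frac{(1+\varepsilon f)^{2/5}-1}\varepsilon\,(b\tau)^{4/5}\,\mathrm dx .$$

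Now (3.10) follows in the same way as (3.5). $\square$

**Remark 3.6.** If the normal speed does not vanish identically, then $\int_\Omega\tau\,\mathrm dx=\sigma(\mathcal O)>0$, and $V_3/V_2$ is of exact order $\mu^{-1/10}$. Parts of the front that are at rest do not contribute to (3.9). By (3.10), every open set crossed by the front with nonzero speed meets the spatial support of $\bar u_\mu$ for small $\mu$. Thus $j_3$ does not select a few sites along the track.

## 4. Observation at the final time

In this section $d$, $E$, $\Gamma$ and $A$ stand for $d(\cdot,T)$, $E(T)$, $\Gamma_T$ and $A(T)$. Let $(\mathrm Q^i)$ be the problem obtained from $(\mathrm P^i)$ by replacing the tracking term with $\frac12\|y_u(T)-\chi_E\|^2$, and let $W_i$ be its optimal value. We write $\Lambda=|\log\mu|$.

**Assumption 4.** We have $\mu^2\min\{-\alpha,\beta\}\to\infty$. Moreover, $|a(x,t,y)|\le C(1+|y|^p)$ for some $p\ge1$ with $(n-1)p<n+1$.

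All length scales between $\mu$ and $1$ will contribute to the cost. The relevant adjoint state is the self-similar function

$$\psi(z,s)=\frac1{\sqrt s}\Psi\Big(\frac z{\sqrt s}\Big),\qquad\Psi(\xi)=\int_0^\infty e^{-w^2}\sin(w\xi)\,\mathrm dw=\frac\xi2\int_0^1e^{-\xi^2(1-w^2)/4}\,\mathrm dw .$$

Both integrals vanish at $\xi=0$ and solve

$$\Psi'+\frac\xi2\Psi=\frac12.\tag{4.1}$$

Thus $\Psi(\xi)$ is Dawson's integral at $\xi/2$.

**Lemma 4.1.** *We have $\psi_s=\psi_{zz}$ and $|\partial_z^k\psi|\le C_k(|z|+\sqrt s)^{-1-k}$. The function $\Psi$ is odd, $|\Psi(\xi)|\le|\xi|/2$, and $\xi\Psi(\xi)\to1$ as $\xi\to\infty$. It has a unique maximum point $\xi_*>0$, and $\Psi(\xi_*)=1/\xi_*$. For every $z\ne0$,*

$$\int_0^\infty\psi(z,s)^2\,\mathrm ds=\int_{\mathbb R}\frac{\Psi^2}{|\xi|}\,\mathrm d\xi=G,\tag{4.2}$$

*where $G=\int_0^{\pi/4}\log\cot\vartheta\,\mathrm d\vartheta$ is Catalan's constant.*

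*Proof.* Differentiating (4.1) gives the heat equation. Repeated integration by parts in the first formula for $\Psi$ gives $|\Psi^{(k)}(\xi)|\le C_k(1+|\xi|)^{-1-k}$. This implies the bounds on $\psi$ and, by (4.1), the limit of $\xi\Psi$. The second formula shows that $0<\Psi\le\xi/2$ for $\xi>0$. At a positive critical point, $\xi\Psi=1$ and $\Psi''=-\Psi/2<0$, so there is only one such point.

The first equality in (4.2) is a substitution. By the second formula for $\Psi$ and polar coordinates,

$$\int_{\mathbb R}\frac{\Psi^2}{|\xi|}\,\mathrm d\xi=\int_0^1\!\!\int_0^1\frac{\mathrm dw_1\,\mathrm dw_2}{2-w_1^2-w_2^2}=\int_0^{\pi/4}\log\frac{2\cos^2\vartheta}{\cos2\vartheta}\,\mathrm d\vartheta .$$

By symmetry we may replace $\cos2\vartheta$ with $\sin2\vartheta$, which gives $G$. $\square$

**Proposition 4.2.** *Under Assumptions 1–4, we have $W_1=O(\mu)$ and*

$$\limsup\frac{W_2}{\mu\sqrt\Lambda}\le\frac{\xi_*A}{\sqrt2},\qquad\limsup\frac{W_3}{\mu\Lambda}\le\frac A{\sqrt G}.$$

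*Proof.* Let $U\in C_c^\infty(\mathbb R\setminus\{0\})$ be odd with $\int_{\mathbb R}U\Psi=1/2$. Define $Y$ by $Y(-\infty)=0$ and

$$Y'(\xi)=e^{\xi^2/4}\int_\xi^\infty e^{-w^2/4}U(w)\,\mathrm dw .$$

Since $U$ is odd, $Y'$ is supported in some interval $[-R,R]$. We have $\frac\xi2Y'-Y''=U$. Integration by parts and (4.1) give $\int U\Psi=\frac12\int Y'$, and hence $Y\in\mathcal Y$.

Put $r(t)=(T-t+\mu^2)^{1/2}$. Fix a small $t_0>0$ and a smooth $\theta$ with $\theta=0$ for $t\le T-2t_0$ and $\theta=1$ for $t\ge T-t_0$. As in Proposition 3.1, the function $y=(1-\theta)y^0+\theta\,Y(d/r)$ is the state of a bounded control $u_\mu$. Since $|\nabla d|^2=1+O(|d|)$,

$$u_\mu=v+O(r^{-1})\chi_{\{|d|\le Rr\}}+O(1),\qquad v=r^{-2}U(d/r)\,\chi_{\{t>T-t_0\}}.$$

Consequently $\|u_\mu-v\|=O(1)$, $\|u_\mu\|^2=O(1/\mu)$, and $\|u_\mu\|_{L^\infty}$ is of exact order $\mu^{-2}$. Thus $u_\mu$ is eventually feasible and $\nu\|u_\mu\|^2=o(\mu)$. Also, $\|y(T)-\chi_E\|^2=O(\mu)$.

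By the coarea formula, $\|v(t)\|_{L^1(\Omega)}=A\|U\|_{L^1}/r+O(1)$ for $t>T-t_0$. Hence

$$j_1(u_\mu)=O(1),\qquad j_2(u_\mu)=A\|U\|_{L^1}\sqrt{2\Lambda}+O(1).\tag{4.3}$$

Concentrating $U$ near $\pm\xi_*$ makes $\|U\|_{L^1}$ tend to $\xi_*/2$. This proves the first two assertions.

The substitution $\xi=|d|/r$ gives $\|v(x)\|_{L^2(0,T)}^2\le d(x)^{-2}\int_{\mathbb R}|\xi|U^2$. Moreover, $v(x)=0$ if $|d(x)|<c\mu$, because $U$ vanishes near zero. Therefore

$$j_3(u_\mu)\le2A\Lambda\Big(\int_{\mathbb R}|\xi|U^2\,\mathrm d\xi\Big)^{1/2}+O(1).$$

If we take for $U$ normalized cutoffs of $\Psi/|\xi|$, the integral tends to $1/(4G)$ by (4.2). $\square$

The lower bounds rest on a family of identities that every competitive control has to satisfy, one for each range of scales. For $0<\varepsilon\le\delta$ we set

$$\psi_{\varepsilon,\delta}(z,s)=\psi(z,s+\varepsilon^2)-\psi(z,s+\delta^2).$$

**Proposition 4.3.** *Let $a$ satisfy the growth condition of Assumption 4. Let $u_\mu\in L^\infty(\Omega_T)$, not necessarily feasible, satisfy*

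$$\|y_{u_\mu}(T)-\chi_E\|^2+\mu\,j_2(u_\mu)=O(\mu\Lambda).\tag{4.4}$$

*Let $f\in C_c^\infty(\Omega)$ and $0<\kappa<1/2$. Then, uniformly for $\mu^{1-\kappa}\le\varepsilon\le\delta\le\mu^\kappa$,*

$$\iint f\,\psi_{\varepsilon,\delta}(d,T-t)\,u_\mu=\log\frac\delta\varepsilon\,\int_\Gamma f\,\mathrm d\mathcal H^{n-1}+o(1).$$

*Proof.* Write $y=y_{u_\mu}$, $s=T-t$ and $\varphi=f\,\psi_{\varepsilon,\delta}(d,s)$. Then

$$\iint\varphi u_\mu=\int_E\varphi(T)+\int_\Omega(y(T)-\chi_E)\varphi(T)-\int_\Omega y_0\varphi(0)+\iint y\,\mathcal L^*\varphi+\iint a(x,t,y)\varphi.\tag{4.5}$$

*Step I. Estimates for the state.* We have $\|k_t\|_{L^p}=Ct^{-\frac n2(1-1/p)}$. The restriction on $p$ means that $\frac n2(1-\frac1p)<\frac12+\frac1{pq}$ for some $q>2$. By (2.3) and Young's convolution inequality, the norm of $y$ in $L^{pq}(0,T;L^p(\Omega))$ is at most $C(1+j_2(u_\mu))$. Similarly, the norm of $k_t$ in $L^{(n+1)/n}$ is square integrable over $(0,T)$. Hence

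$$\|y\|_{L^\infty(0,T;L^{(n+1)/n}(\Omega))}\le C\Lambda,\qquad\|a(\cdot,\cdot,y)\|_{L^q(0,T;L^1(\Omega))}\le C\Lambda^p.\tag{4.6}$$

*Step II. The error terms.* Let $q'$ be conjugate to $q$. Fix $0<\gamma<1/(n+1)$ with $(1+\gamma)q'<2$, and put $\rho=|z|+(s+\varepsilon^2)^{1/2}$. By Lemma 4.1 and the mean value theorem in $s$,

$$|\partial_z^k\psi_{\varepsilon,\delta}|\le C\rho^{-1-k}\min\{1,\delta^2/\rho^2\}\le C\delta^\gamma\rho^{-1-k-\gamma},\qquad k=0,1,2.\tag{4.7}$$

Since $\psi_{\varepsilon,\delta}$ solves the one-dimensional heat equation,

$$\mathcal L^*\varphi=f(1-|\nabla d|^2)\,\partial_z^2\psi_{\varepsilon,\delta}-(f\Delta d+2\nabla f\cdot\nabla d)\,\partial_z\psi_{\varepsilon,\delta}-\psi_{\varepsilon,\delta}\,\Delta f .$$

As $|1-|\nabla d|^2|\le C|d|$, we get $|\mathcal L^*\varphi|\le C\delta^\gamma(|d|+\sqrt s)^{-2-\gamma}$. The set $\{|d|<z\}$ has measure at most $Cz$, and so

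$$\|\mathcal L^*\varphi(t)\|_{L^{n+1}(\Omega)}\le C\delta^\gamma s^{-1-\frac\gamma2+\frac1{2(n+1)}},\qquad\|\varphi(t)\|_{L^\infty(\Omega)}\le C\delta^\gamma s^{-\frac{1+\gamma}2}.$$

The first bound belongs to $L^1(0,T)$ and the second to $L^{q'}(0,T)$. By (4.6), the last three terms of (4.5) are $O(\delta^\gamma\Lambda^p)=o(1)$. From (4.7) we also get $\|\varphi(T)\|^2\le C/\varepsilon$. Hence the second term is $O((\mu\Lambda/\varepsilon)^{1/2})=o(1)$.

*Step III. The main term.* For small $z$ we have $\int_{\{d=z\}}f/|\nabla d|\,\mathrm d\mathcal H^{n-1}=\int_\Gamma f\,\mathrm d\mathcal H^{n-1}+O(z)$. The coarea formula and (4.7) give

$$\int_E\varphi(T)\,\mathrm dx=\int_\Gamma f\,\mathrm d\mathcal H^{n-1}\int_0^\infty\psi_{\varepsilon,\delta}(z,0)\,\mathrm dz+O(\delta^\gamma).$$

The last integral equals $\lim_{R\to\infty}\int_{R/\delta}^{R/\varepsilon}\Psi\,\mathrm d\xi=\log(\delta/\varepsilon)$. $\square$

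### 4.1. Problem $(\mathrm Q^2)$

**Theorem 4.4.** *Let Assumptions 1–4 hold and let $\bar u_\mu$ be any solution of $(\mathrm Q^2)$. Then $W_2/(\mu\sqrt\Lambda)$ and $j_2(\bar u_\mu)/\sqrt\Lambda$ both converge to $\xi_*A/\sqrt2$. For $\kappa_0>0$ and $\xi=d/\sqrt{T-t}$, define*

$$m_\mu(t)=\frac{\xi_*A}{2\sqrt{T-t}}\,\chi_{\{T-t>\mu^2\}},\qquad w_\mu=\bar u_\mu^+\chi_{\{|\xi-\xi_*|>\kappa_0\}}+\bar u_\mu^-\chi_{\{|\xi+\xi_*|>\kappa_0\}}.$$

*Then*

$$\int_0^T\big(\|\bar u_\mu(t)\|_{L^1(\Omega)}-m_\mu(t)\big)^2\,\mathrm dt=o(\Lambda),\qquad j_2(w_\mu)=o(\sqrt\Lambda).\tag{4.8}$$

*Proof.* Put $B=\xi_*A/\sqrt2$. Proposition 4.2 gives $j_2(\bar u_\mu)^2\le(B^2+o(1))\Lambda$, and (4.4) holds. Take $\varepsilon=\mu^{1-\kappa}$, $\delta=\mu^\kappa$, and $f\in C_c^\infty(\Omega)$ with $0\le f\le1$ and $f=1$ on $\Gamma$. By Lemma 4.1,

$$\big|\psi_{\varepsilon,\delta}-\psi\,\chi_{\{\varepsilon^2<s<\delta^2\}}\big|\le C\begin{cases}\varepsilon^{-1}&\text{if }s\le\varepsilon^2,\\ \varepsilon^2s^{-3/2}+\delta^{-1}&\text{if }\varepsilon^2<s<\delta^2,\\ \delta^2s^{-3/2}&\text{if }s\ge\delta^2.\end{cases}$$

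The right-hand side is bounded in $L^2(0,\infty)$ uniformly in $\mu$. Its integral against $|\bar u_\mu|$ is therefore $O(\sqrt\Lambda)$. Since $\kappa$ is arbitrary, Proposition 4.3 implies

$$\iint\chi_{\{T-t>\mu^2\}}\big(\psi(d,T-t)\,\bar u_\mu\big)^+\ge(A-o(1))\Lambda.\tag{4.9}$$

There is $c\in(0,1)$ such that $\Psi\le(1-c)/\xi_*$ outside $[\xi_*-\kappa_0,\xi_*+\kappa_0]$. As $\Psi$ is odd,

$$\big(\psi(d,T-t)\,\bar u_\mu\big)^+\le\frac{|\bar u_\mu|-cw_\mu}{\xi_*\sqrt{T-t}} .$$

Let $m(t)$ be either $\|\bar u_\mu(t)\|_{L^1(\Omega)}$ or $\|\bar u_\mu(t)\|_{L^1(\Omega)}-c\|w_\mu(t)\|_{L^1(\Omega)}$. In both cases, (4.9) and $0\le w_\mu\le|\bar u_\mu|$ yield

$$\int_0^Tm\,m_\mu\,\mathrm dt\ge(B^2-o(1))\Lambda,\qquad\|m\|^2\le(B^2+o(1))\Lambda .$$

Since $\|m_\mu\|^2=B^2\Lambda+O(1)$, it follows that $\|m-m_\mu\|^2=o(\Lambda)$ for both choices. This proves (4.8) and $j_2(\bar u_\mu)/\sqrt\Lambda\to B$. The limit of $W_2$ follows from $W_2\ge\mu j_2(\bar u_\mu)$ and Proposition 4.2. $\square$

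### 4.2. Problem $(\mathrm Q^3)$

The same function $\psi$ gives the exact constant for $j_3$, because the integral (4.2) does not depend on $z$.

**Theorem 4.5.** *Let Assumptions 1–4 hold and let $\bar u_\mu$ be any solution of $(\mathrm Q^3)$. Then $W_3/(\mu\Lambda)\to A/\sqrt G$. For $0\le\vartheta_1<\vartheta_2\le1$ and $f\in C(\overline\Omega)$,*

$$\frac1\Lambda\int_{\{\mu^{\vartheta_2}<|d|<\mu^{\vartheta_1}\}}f(x)\,\|\bar u_\mu(x)\|_{L^2(0,T)}\,\mathrm dx\to\frac{\vartheta_2-\vartheta_1}{\sqrt G}\int_\Gamma f\,\mathrm d\mathcal H^{n-1}.\tag{4.10}$$

*Proof.* *Step I. A localized lower bound.* Let $u_\mu$ be any family of bounded controls satisfying (4.4) and $j_3(u_\mu)=O(\Lambda)$. Take nonnegative functions $f\in C_c^\infty(\Omega)$ and $h\in C_c^\infty(\kappa,1-\kappa)$, and define

$$\phi(z,s)=\int_\kappa^{1-\kappa}h'(\vartheta)\,\psi_{\mu^{1-\kappa},\mu^\vartheta}(z,s)\,\mathrm d\vartheta=-\int_\kappa^{1-\kappa}h'(\vartheta)\,\psi(z,s+\mu^{2\vartheta})\,\mathrm d\vartheta .$$

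Since $\int h'(\vartheta)(1-\kappa-\vartheta)\,\mathrm d\vartheta=\int h$, Proposition 4.3 gives

$$\iint f\,\phi(d,T-t)\,u_\mu=\Lambda\int_0^1h\,\mathrm d\vartheta\int_\Gamma f\,\mathrm d\mathcal H^{n-1}+o(1).\tag{4.11}$$

For $z\ne0$ and $\varepsilon>0$ we have

$$\big\|\psi(z,\cdot+\varepsilon^2)-\chi_{\{\varepsilon<|z|\}}\psi(z,\cdot)\big\|_{L^2(0,\infty)}\le C\min\{\varepsilon/|z|,\,|z|/\varepsilon\}.$$

For $\varepsilon\ge|z|$ this follows from $|\psi|\le|z|/(2s)$, and for $\varepsilon<|z|$ from $|\psi_s|\le C(|z|+\sqrt s)^{-3}$. With $\varepsilon=\mu^\vartheta$ and $|z|=\mu^{\vartheta_0}$, the bound reads $Ce^{-\Lambda|\vartheta-\vartheta_0|}$. Integrating against $-h'$, we obtain

$$\|\phi(z,\cdot)-h(\vartheta_0)\psi(z,\cdot)\|_{L^2(0,\infty)}\le C/\Lambda .$$

By (4.2) and the Cauchy–Schwarz inequality in $t$, the left-hand side of (4.11) is at most

$$\sqrt G\int_\Omega f\,h\Big(\frac{\log|d|}{\log\mu}\Big)\|u_\mu(x)\|_{L^2(0,T)}\,\mathrm dx+O(1).$$

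We now approximate $\chi_{(\vartheta_1,\vartheta_2)}$ and a given nonnegative $f\in C(\overline\Omega)$ from below. This shows

$$\liminf\frac1\Lambda\int_{\{\mu^{\vartheta_2}<|d|<\mu^{\vartheta_1}\}}f\,\|u_\mu(x)\|_{L^2(0,T)}\,\mathrm dx\ge\frac{\vartheta_2-\vartheta_1}{\sqrt G}\int_\Gamma f\,\mathrm d\mathcal H^{n-1}.\tag{4.12}$$

*Step II. Conclusion.* By Proposition 4.2 and (2.1), Step I applies to $\bar u_\mu$. Taking $f=1$ and $(\vartheta_1,\vartheta_2)=(0,1)$, we find that $j_3(\bar u_\mu)/\Lambda$ and $W_3/(\mu\Lambda)$ converge to $A/\sqrt G$.

By linearity, it suffices to prove (4.10) for $0\le f\le1$. We apply (4.12) to $f$ and $1-f$ on $(\vartheta_1,\vartheta_2)$, and to the constant $1$ on $(0,\vartheta_1)$ and $(\vartheta_2,1)$. The four normalized integrals add up to at most $j_3(\bar u_\mu)/\Lambda$, and the four lower bounds add up to its limit $A/\sqrt G$. Hence each of them converges to its lower bound. $\square$

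## 5. Arbitrary desired states

We now drop Assumptions 2–4 and suppose instead that $a$ is nondecreasing in $y$. Constants depend only on $\Omega$ and $T$, except in the last assertion of Theorem 5.2. A given control $u$ is replaced by a feedback that makes the state follow $y_u$ with a delay. We will use

$$\int_{\mathbb R^n}\Big(\int_0^sk_t(x)^2\,\mathrm dt\Big)^{1/2}\mathrm dx\le C\sqrt s.\tag{5.1}$$

This follows from $k_t\le Ck_s$ for $s/2\le t\le s$ by summing over dyadic intervals.

### 5.1. Distributed observation

**Theorem 5.1.** *Let Assumption 1 hold with $a$ nondecreasing in $y$. Put $m=\min\{n,2\}$ and suppose that $\varrho=\nu+\mu/\max\{-\alpha,\beta\}\le1$. Then, for every $y_d\in L^2(\Omega_T)$,*

$$V_2\le V_3\le C\varrho^{-\frac m{8+m}}\,V_2 .$$

*If $a=0$, $y_0=0$ and $\alpha=-\beta$, then for all such parameters there is $y_d\in C_c^\infty(\Omega_T)$ with $V_3\ge c\,\varrho^{-\frac m{8+m}}V_2>0$.*

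*Proof.* *Step I. The estimate.* Let $u$ solve $(\mathrm P^2)$ and let $\varepsilon>0$. Solve (1.1) with the right-hand side $v=(y_u-y)/\varepsilon$, so that $y=y_v$. By monotonicity,

$$\mathcal Lv+(g+\varepsilon^{-1})v=\varepsilon^{-1}u$$

with a bounded function $g\ge0$ and zero initial and boundary values. The maximum principle gives $\alpha\le v\le\beta$ and

$$|v(t)|\le\int_0^t\varepsilon^{-1}e^{-(t-t')/\varepsilon}\,k_{t-t'}*|u(t')|\,\mathrm dt' .$$

Hence $\|v\|\le\|u\|$. Minkowski's inequality and (5.1) give $j_3(v)\le C\varepsilon^{-1/2}j_1(u)$. If $n=1$, then $\|k_t\|=Ct^{-1/4}$, and so $\|v\|\le C\varepsilon^{-1/4}j_2(u)$. By (2.1), we have $j_3(v)\le C\varepsilon^{-m/4}j_2(u)$ in every dimension.

Moreover, $\|y_v-y_u\|\le\varepsilon\|u\|$ and $\varrho\|u\|^2\le\nu\|u\|^2+\mu j_1(u)\le CV_2$. Therefore

$$V_3\le C\big(1+\varepsilon^2/\varrho+\varepsilon^{-m/4}\big)V_2 .$$

The choice $\varepsilon^{2+m/4}=\varrho$ proves the estimate.

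*Step II. Sharpness.* Define $r\le1$ by $r^{4+m/2}=\varrho$. Put $M=\lceil r^{-m}\rceil$ and $h=\mu/\varrho$, so that $h\le\beta$ and $\nu h\le\mu$. For a small $c_0>0$ there are $M$ disjoint balls $B(x_k,c_0r)\subset\Omega$. Fix a nonzero $\zeta\in C_c^\infty(B(0,1)\times(0,1))$ and let the target visit these balls one after another:

$$y_d(x,t)=c_1hr^2\sum_{k=1}^M\zeta\Big(\frac{x-x_k}{c_0r},\frac{Mt}T-k+1\Big).$$

Since $Mr^2\le2$, we can fix $c_1>0$ such that $|\mathcal Ly_d|\le h$ and $|\mathcal L^*y_d|\le h$. The feasible control $\mathcal Ly_d$ shows that $V_2\le C\mu hr^n$, and $V_2>0$ because $y_d\ne0$. For any control $v$,

$$c\,h^2r^{n+2}\le\|\nabla y_d\|^2=\iint y_d\,v-\iint(y_v-y_d)\,\mathcal L^*y_d\le Chr^{2+m/2}j_3(v)+Chr^{n/2}\|y_v-y_d\| .$$

Thus either $j_3(v)\ge chr^{n-m/2}$ or $\|y_v-y_d\|^2\ge ch^2r^{n+4}=c\mu hr^{n-m/2}$. Hence $V_3\ge c\mu hr^{n-m/2}\ge cr^{-m/2}V_2$. $\square$

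### 5.2. Final observation

The last result shows that the characteristic functions of Section 4 already produce the largest possible order of loss.

**Theorem 5.2.** *Let Assumption 1 hold with $a$ nondecreasing in $y$. For every nonzero $u\in L^\infty(\Omega_T)$ there is a control $v$ with $y_v(T)=y_u(T)$, $\|v\|_{L^\infty}\le2\|u\|_{L^\infty}$, $\|v\|\le\frac43\|u\|$ and*

$$j_3(v)\le C\,j_2(u)\,\log^{1/2}\Big(2+\frac{\|u\|_{L^\infty}}{j_2(u)}\Big).\tag{5.2}$$

*Suppose that $a$ also satisfies the growth condition of Assumption 4. Then there are controls $u$ with arbitrarily large $\|u\|_{L^\infty}/j_2(u)$ such that every bounded $v$ with $y_v(T)=y_u(T)$ satisfies the reverse of (5.2) with a fixed positive constant.*

*Proof.* Solve (1.1) on $[0,T)$ with the right-hand side $v=2(y_u-y)/(T-t)$. The function $w=(y_u-y)/(T-t)^2$ satisfies $\mathcal Lw+gw=u/(T-t)^2$ with $g\ge0$ and zero initial and boundary values. By the maximum principle,

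$$|v(t)|\le\int_0^t\frac{2(T-t)}{(T-t')^2}\,k_{t-t'}*|u(t')|\,\mathrm dt'.\tag{5.3}$$

Hence $|v|\le2\|u\|_{L^\infty}$. It follows that $y=y_v$ and $y_v(T)=y_u(T)$. The substitution $T-t'=\vartheta(T-t)$ and Minkowski's inequality give $\|v\|\le2\int_1^\infty\vartheta^{-5/2}\,\mathrm d\vartheta\,\|u\|=\frac43\|u\|$.

We split the integral in (5.3) at $t'=T-s$. The part with $t'>T-s$ vanishes for $t<T-s$ and is bounded by $2\|u\|_{L^\infty}$. For the other part we use $T-t\le T-t'$, Minkowski's inequality and (5.1). This yields

$$j_3(v)\le C\int_0^{T-s}\frac{\|u(t')\|_{L^1(\Omega)}}{\sqrt{T-t'}}\,\mathrm dt'+C\sqrt s\,\|u\|_{L^\infty}\le C\,j_2(u)\log^{1/2}\frac Ts+C\sqrt s\,\|u\|_{L^\infty}.$$

The choice $s=T(2+\|u\|_{L^\infty}/j_2(u))^{-2}$ proves (5.2).

For the last assertion, let $E\Subset\Omega$ be a ball and take the controls $u_\mu$ constructed in Proposition 4.2. By (4.3), the right-hand side of (5.2) is of order $\Lambda$. Any bounded controls $v_\mu$ with the same final states satisfy $\liminf j_3(v_\mu)/\Lambda\ge A/\sqrt G$. Indeed, (4.12) applies along every sequence on which this quotient is bounded. $\square$

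The statements on the patterns in Sections 3 and 4 locate the control effort to leading order, and they do not determine the exact supports. In particular, we do not know whether the support in Theorem 3.5 fills the swept region or is finely perforated. We also do not know whether the growth condition of Assumption 4 can be removed. The truncation used in Proposition 3.2 needs the smallness of $y_u-y_d$ in $L^2(\Omega_T)$, which final observation does not provide.
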